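\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\DD}{\mathfrak{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Proof That Quantum Learning Is Classically Verifiable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Caro, Hinsche, Ioannou, Nietner and Sweke proved that a classical client can
delegate agnostic learning of parities and of Fourier-sparse functions to an
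untrusted quantum server, for distributions that the client cannot learn alone.
We give a short, self-contained proof of their theorem, for the same
distributions and within the same resource bounds. We show that the client can
certify an $L_2$ approximation of the whole conditional label expectation. Both
learning guarantees then follow from one application of Cauchy--Schwarz, and no
argument about Fourier-sparse functions is needed. The quantum part of the
analysis reduces to one application of Jensen's inequality. The shorter proof
also gives more: Fourier-sparse verification becomes $1$-agnostic instead of
$2$-agnostic, at a cost independent of the sparsity.
\end{abstract}

\section{Introduction}

A learner with quantum data can solve some problems that appear intractable from
classical data. A classical client who wants to benefit from this must rely on a
server, and so must be able to check the server's answer. In agnostic learning
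this is not straightforward. The client can measure the error of a proposed
hypothesis, but it does not know how small that error ought to be.

Caro, Hinsche, Ioannou, Nietner and Sweke~\cite{CHI} showed that such a check is
possible for parities and for Fourier-sparse functions, under a promise on the
Fourier spectrum of the data. Their proof first develops learning algorithms
that work without any promise, and then adds a verification step to each. It
therefore inherits the analysis of those algorithms.

In this work we use the promise from the start. It lets the client compete with
\emph{all} Boolean functions, and this stronger statement is easier to prove
than the one about Fourier-sparse functions. A single protocol then covers every
case of the theorem.

\subsection{Framework}

We use the model of~\cite{CHI}, with labels written as $\pm1$. References to
numbered statements in~\cite{CHI} are to the full arXiv version.

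\paragraph{Agnostic learning:}
Let $\D$ be a distribution on $\{0,1\}^n\times\{\pm1\}$ with uniform input
marginal, and let $\phi(x)=\E_\D[y\mid x]$. A hypothesis
$h:\{0,1\}^n\to\{\pm1\}$ has error $\err(h)=\Pr_\D[h(x)\ne y]$. An
\emph{$\alpha$-agnostic learner} for a benchmark class $\mathcal B$ outputs,
with probability at least $1-\delta$, a hypothesis with
\begin{equation}\label{eq:goal}
  \err(h)\le\alpha\cdot\min_{c\in\mathcal B}\err(c)+\eps .
\end{equation}
It is \emph{proper} if it always chooses $h\in\mathcal B$.

\paragraph{Classical and quantum data:}
A \emph{random example} is a sample from $\D$. A \emph{statistical query} (SQ)
of tolerance $\tau$ specifies a $[-1,1]$-valued function $g$ and returns
$\E_\D[g(x,y)]$ up to an adversarial error of at most $\tau$. To define quantum
data, draw a random function $f:\{0,1\}^n\to\{\pm1\}$ with independent values
and $\E[f(x)]=\phi(x)$. A \emph{mixture-of-superpositions example} is a copy of
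\[
  \rho_\D=\E_f\,\ket{\psi_f}\bra{\psi_f},\qquad
  \ket{\psi_f}=2^{-n/2}\sum_x\ket{x}\ket{\tfrac{1-f(x)}2}.
\]
A \emph{quantum statistical query} (QSQ) of tolerance $\tau$ specifies an
observable $M$ of operator norm at most $1$ and returns
$\operatorname{tr}(M\rho_\D)$ up to an error of at most $\tau$.

\paragraph{Interactive verification:}
A classical verifier $V$, with random examples or SQs, interacts with a quantum
prover $P$, with copies of $\rho_\D$ or QSQs. Then $V$ rejects or outputs a
hypothesis. The pair \emph{$\alpha$-agnostically verifies} $\mathcal B$ over a
class $\DD$ of distributions if two conditions hold for every $\D\in\DD$.
\emph{Completeness:} with the honest $P$, the verifier outputs a hypothesis
satisfying~\eqref{eq:goal} with probability at least $1-\delta$.
\emph{Soundness:} with any prover, however powerful, it outputs a hypothesis
violating~\eqref{eq:goal} with probability at most $\delta$.

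\subsection{Overview of the Main Results}

The class $\DD$ of~\cite{CHI} is defined by two conditions: every nonzero
Fourier coefficient of $\phi$ has magnitude at least $\vartheta$, and
$\E[\phi(x)^2]\in[a^2,b^2]$. We prove the following form of
\cite[Theorem~2]{CHI}.

\begin{theorem}[Verifying agnostic quantum learning -- Informal]\label{thm:main}
Over the class $\DD$:
\begin{itemize}
\item[(a)] $1$-agnostic parity learning is classically hard from SQs. It is also
hard from random examples if Learning Parity with Noise (LPN) is hard.
\item[(b)] A classical verifier and a quantum prover can efficiently and properly
$1$-agnostically verify parities.
\item[(c)] They can efficiently and improperly $1$-agnostically verify every
benchmark class. In particular, they can $2$-agnostically verify
Fourier-$k$-sparse functions, for every $k$.
\end{itemize}
In (b) and (c), each party may use either examples or statistical queries.
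\end{theorem}

In~\cite{CHI}, parts (b) and (c) stand for six quantitative results, their
Theorems 7, 9, 11, 12, 14 and~15. Our Theorem~\ref{thm:verify} implies all six,
including the bounds on time, memory, gates and communication; see
Table~\ref{tab}. We correct one misprint. The prover's QSQ tolerance is printed
in~\cite{CHI} as $\vartheta/8$, while the proofs there use $\vartheta^2/8$, as
does ours. Remark~\ref{rem:misprint} shows that $\vartheta/8$ does not suffice
in general.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|c|}
\hline
 & \cite{CHI}, parities & \cite{CHI}, $k$-sparse & This work, both\\ \hline
Factor $\alpha$ & $1$ & $2$ & $1$\\
Smallest allowed $\eps$ & $2\sqrt{b^2-a^2}$ & $4k\sqrt{b^2-a^2}$
  & $2\sqrt{b^2-a^2}$\\
Prover's examples & $O(\Lambda/\vartheta^4)$ & $O(\Lambda/\vartheta^4)$
  & $O(\Lambda/\vartheta^2)$\\
Verifier's examples & $O(b^4\Lambda/\eps^4\vartheta^4)$
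  & $O(k^4b^4\Lambda/\eps^4\vartheta^4)$ & $O(b^2\Lambda/\eps^4\vartheta^2)$\\
Verifier's SQ tolerance & $\eps^2\vartheta^2/16$
  & $\eps^2\vartheta^2/(256k^2)$ & $\eps^2\vartheta/(16b)$\\ \hline
\end{tabular}
\caption{\textbf{Comparison of guarantees:} Here
$\Lambda=\ln(2/\delta\vartheta^2)$, and a larger tolerance is better. The
numbers of SQs and QSQs are unchanged. We do not need the assumption
$\vartheta>2^{3-n/2}$ of \cite[Theorems 12 and 15]{CHI}.}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Verification of learning:}
Interactive proofs for learning were introduced by Goldwasser, Rothblum, Shafer
and Yehudayoff~\cite{GRSY}. The work closest to ours is~\cite{CHI}, and we keep
its central idea: the prover sends a list of characters and the verifier tests
their total Fourier weight. Theorem~16 and Remark~4 of~\cite{CHI} already note,
after the learning results, that an approximation of the spectrum can be
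certified. The remark does so in $L_2$ with one SQ, but the prover's cost then
depends on $\eps$. Our contribution is to make such a certificate the whole
proof.

Ma, Su and Deng~\cite{MSD} adapt the weight test to noisy quantum devices, for
parities with deterministic labels. Like us, they ask only for a short list
containing the heavy characters, and they estimate all listed coefficients from
one sample. Gur et al.~\cite{GJK} verify heavy Fourier characters without a
promise, using a prover with membership queries. General limits on delegation
appear in~\cite{CEH}.

\paragraph{Fourier-based and statistical learning:}
Our individual tools are standard. Fourier sampling goes back to~\cite{BV,BJ}.
Prefix search is due to~\cite{GL,KM} and was implemented with QSQs
in~\cite{AGY}. Predicting with the sign of an $L_2$ approximation is familiar
from~\cite{LMN}. For noisy labels it is the classical plug-in
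rule~\cite[Chapter~2]{DGL}, and~\eqref{eq:plugin} is a form of its usual
analysis. The hardness proof uses the SQ argument of~\cite{Kea,BFJ} and the
self-correction of linear functions from~\cite{BLR}.

\subsection{Techniques and Proof Overview}

\paragraph{Competing with every function:}
The verifier of~\cite{CHI} uses the weight test to conclude that each unlisted
coefficient is small. For Fourier-sparse learning it then selects the $k$
largest estimates, and the analysis needs the stability of sorting under
perturbation, a randomized rounding rule, and a lower bound on the error of every
$k$-sparse function. We keep the stronger conclusion that the unlisted
coefficients are small \emph{in total}. The verifier then holds a function $p$
that is $\eps$-close to $\phi$ in $L_2$. Since error is an affine function of
$\phi$, a hypothesis that is optimal for $p$ is $\eps$-optimal for $\phi$, in
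any class. This replaces all three steps and also handles parities.

\paragraph{Searching for likely outcomes:}
The prover of~\cite{CHI} treats Fourier sampling from $\rho_\D$ as a perturbation
of ideal Fourier sampling. The analysis computes the perturbation, approximates
the outcome distribution by the Dvoretzky--Kiefer--Wolfowitz inequality, and
gives prefix search a warm-up phase. We never compare the two distributions. By
Jensen's inequality a heavy character is a likely outcome, and any probability
distribution has few likely outcomes.

\subsection{Directions for Future Work}

Our verifier for Fourier-sparse functions is improper. The proof gives a proper
verifier for any class over which one can efficiently maximize the correlation
with a given sparse polynomial. It would be interesting to know whether this can
be done, approximately, for Fourier-$k$-sparse Boolean functions in time
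polynomial in $k$.

\subsection{Structure of the Paper}

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:prover} constructs the
prover, and Section~\ref{sec:verify} completes the proof of
Theorem~\ref{thm:main}. The appendices are not used in that proof. They give
short proofs of the two companion results of~\cite{CHI}, on learning without a
promise (their Theorem~1) and on distribution-independent learning (their
Theorem~3).

\section{Notation and Preliminaries}\label{sec:prelim}

For real functions on $\{0,1\}^n$, let $\langle g,h\rangle=\E_x[g(x)h(x)]$ with
$x$ uniform, and let $\norm g^2=\langle g,g\rangle$. The parities
$\chi_s(x)=(-1)^{s\cdot x}$ form an orthonormal basis, so the coefficients
$\hat g(s)=\langle g,\chi_s\rangle$ satisfy Parseval's identity
$\sum_s\hat g(s)^2=\norm g^2$. A function is \emph{Fourier-$k$-sparse} if at most
$k$ of its coefficients are nonzero. For $L\subseteq\{0,1\}^n$ we write
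$\phi_L=\sum_{s\in L}\hat\phi(s)\chi_s$. The indicator of $h(x)\ne y$ is
$(1-yh(x))/2$, and so
\begin{equation}\label{eq:err}
  \err(h)=\tfrac12\bigl(1-\langle h,\phi\rangle\bigr).
\end{equation}

We use two textbook tail bounds~\cite{MU}. The mean of $m$ independent
$[-1,1]$-valued variables differs from its expectation by more than $\tau$ with
probability at most $2e^{-m\tau^2/2}$ (Hoeffding). A binomial variable with mean
$\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$ (Chernoff).

Throughout, $\Lambda=\ln(2/\delta\vartheta^2)$. As in the bounds of~\cite{CHI},
an oracle call counts as one step, and $\tilde O$ hides logarithmic factors. Our
time bounds are also memory bounds.

\begin{lemma}[Estimating listed coefficients]\label{lem:est}
Given a nonempty $L\subseteq\{0,1\}^n$ and $\tau,\delta\in(0,1)$, one can
compute $p=\sum_{s\in L}\hat p(s)\chi_s$ with
\[
  |\hat p(s)-\hat\phi(s)|\le\tau\ \text{ for all }s\in L,
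  \qquad\text{and hence}\qquad \norm{p-\phi_L}\le\tau\sqrt{|L|},
\]
from $|L|$ SQs or QSQs of tolerance $\tau$. With probability at least
$1-\delta$, one can do the same in time $\tilde O(nm|L|)$ from
$m=\lceil2\tau^{-2}\ln(2|L|/\delta)\rceil$ random examples or copies of
$\rho_\D$.
\end{lemma}

\begin{proof}
Each $\hat\phi(s)=\E_\D[y\chi_s(x)]$ is one SQ. Given examples, take all the
empirical means on one sample, and apply Hoeffding's inequality and a union
bound. Measuring $\rho_\D$ in the computational basis yields a uniform $x$
together with $f(x)$, which is a sample from $\D$. So the quantum oracles can
simulate the classical ones.
\end{proof}

If $L$ is empty, we take $p=0$.

\section{Finding Heavy Fourier Coefficients from Quantum Data}\label{sec:prover}

Apply a Hadamard gate $H$ to each qubit of $\rho_\D$ and measure in the
computational basis. Let $q(s)$ be the probability of the outcome $(s,1)$. The
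amplitude of this outcome in $H^{\otimes(n+1)}\ket{\psi_f}$ is
$2^{-n}\sum_x\chi_s(x)f(x)/\sqrt2=\hat f(s)/\sqrt2$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
  q(s)=\tfrac12\,\E_f\bigl[\hat f(s)^2\bigr]
  \ \ge\ \tfrac12\bigl(\E_f\,\hat f(s)\bigr)^2=\tfrac12\,\hat\phi(s)^2 .
\end{equation}

\begin{lemma}[Listing the heavy characters]\label{lem:list}
Let $\vartheta\in(0,1]$ and $\delta\in(0,1)$. A quantum algorithm finds, with
probability at least $1-\delta$, a set $L$ of size at most
$4\norm\phi^2/\vartheta^2$ containing every $s$ with
$|\hat\phi(s)|\ge\vartheta$. It uses either
\begin{itemize}
\item $O(\Lambda/\vartheta^2)$ copies of $\rho_\D$ and time
$\tilde O(n\Lambda/\vartheta^4)$, or
\item $O(n/\vartheta^2)$ QSQs of tolerance $\vartheta^2/8$ and time
$\tilde O(n/\vartheta^2)$.
\end{itemize}
Each measurement or observable needs at most $n+1$ single-qubit gates.
\end{lemma}

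\begin{proof}
Call $s$ \emph{heavy} if $|\hat\phi(s)|\ge\vartheta$. There are at most
$\vartheta^{-2}$ heavy strings by Parseval, and each has $q(s)\ge\vartheta^2/2$
by~\eqref{eq:jensen}. We first find at most $4/\vartheta^2$ candidates that
include them all.

\emph{From examples.} Perform the measurement above
$m=\lceil16\Lambda/\vartheta^2\rceil$ times, and keep $s$ if $(s,1)$ occurs at
least $m\vartheta^2/4$ times. At most $4/\vartheta^2$ strings can occur this
often. By Chernoff's inequality, some heavy string is missed with probability at
most $\vartheta^{-2}e^{-m\vartheta^2/16}\le\delta/2$.

\emph{From QSQs.} For a prefix $u$, let $q(u)$ be the sum of $q(s)$ over all $s$
extending $u$. This is the probability of an event in the measurement above, so
one QSQ estimates it. Starting from the empty prefix, grow a binary tree to
depth $n$: query both children of each kept prefix, and keep those whose answer
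is at least $3\vartheta^2/8$. All prefixes of heavy strings are kept. A kept
prefix has $q(u)\ge\vartheta^2/4$, so each level has at most $4/\vartheta^2$ of
them. The candidates are those at depth $n$.

In both cases, apply Lemma~\ref{lem:est} to the candidates with
$\tau=\vartheta/4$ and failure probability $\delta/2$. Let $L$ consist of those
with $|\hat p(s)|\ge3\vartheta/4$. Every heavy string stays. Every string that
stays has $|\hat\phi(s)|\ge\vartheta/2$, so $|L|\le4\norm\phi^2/\vartheta^2$ by
Parseval. Adding the costs of the two stages gives the stated bounds.
\end{proof}

\section{Classical Verification of Agnostic Quantum Learning}\label{sec:verify}

\begin{definition}[The promise of~\cite{CHI}]\label{def:class}
Let $0<\vartheta\le b\le1$ and $0\le a\le b$. The class $\DD$ consists of the
distributions with uniform input marginal for which $a\le\norm\phi\le b$ and
every nonzero $\hat\phi(s)$ has magnitude at least $\vartheta$.
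\end{definition}

This is the class
$\DD_{\mathcal U_n;\ge\vartheta}\cap\DD_{\mathcal U_n;[a^2,b^2]}$ of~\cite{CHI}.
Deterministic labels, the \emph{functional} case, correspond to $a=b=1$.
Assuming $\vartheta\le b$ loses nothing: otherwise $\phi=0$ and every hypothesis
is optimal.

\subsection{Verifying Parity and Fourier-Sparse Learning}

\begin{theorem}[Formal statement of Theorem~\ref{thm:main}, (b) and (c)]
\label{thm:verify}
Let $\eps,\delta\in(0,1)$ with $\eps\ge2\sqrt{b^2-a^2}$. Let $\mathcal H$ be
either the class of parities or the class of all functions
$\{0,1\}^n\to\{\pm1\}$. Then $\mathcal H$ is properly $1$-agnostically
verifiable over $\DD$, with a single message of $O(nb^2/\vartheta^2)$ bits. The
prover uses either set of resources in Lemma~\ref{lem:list}. The verifier uses
either
\begin{itemize}
\item $O(b^2\Lambda/\eps^4\vartheta^2)$ random examples and time
$\tilde O(nb^4\Lambda/\eps^4\vartheta^4)$, or
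\item at most $4b^2/\vartheta^2$ SQs of tolerance $\eps^2\vartheta/(16b)$ and
time $\tilde O(nb^2/\vartheta^2)$.
\end{itemize}
The output hypothesis can be evaluated in time $\tilde O(nb^2/\vartheta^2)$.
\end{theorem}

The first choice of $\mathcal H$ is part (b). The second gives part (c), because
every benchmark class is contained in it.

\begin{proof}
Put $\gamma=\eps^2/8$. We run each lemma with failure probability $\delta/2$.
\begin{enumerate}
\item $P$ sends the set $L$ from Lemma~\ref{lem:list}.
\item $V$ rejects unless it receives a set of at most $4b^2/\vartheta^2$
strings. It then computes $p$ from its own data by Lemma~\ref{lem:est}, with
$\tau=\gamma\vartheta/(2b)$.
\item $V$ rejects if $\norm p<a-\gamma$. Otherwise it outputs an
$h\in\mathcal H$ that maximizes $\langle h,p\rangle$.
\end{enumerate}
Step 3 is efficient. Parseval gives $\norm p$. Among all functions, $\sgn p$ is
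a maximizer, where $\sgn0=1$. Among parities, $\langle\chi_s,p\rangle=\hat p(s)$
vanishes outside $L$, so it suffices to compare the strings in $L$ and one
string outside $L$, if there is one. The resource bounds are now those of the
two lemmas.

The verifier's examples are independent of the message. So whatever the prover
sends, except with probability $\delta/2$, Step 2 either rejects or produces $p$
with
\begin{equation}\label{eq:close}
  \norm{p-\phi_L}\le\gamma .
\end{equation}

\emph{An honest prover is accepted.} If Lemma~\ref{lem:list} succeeds, then
$|L|\le4b^2/\vartheta^2$, and $\phi_L=\phi$ by the promise. Hence
\eqref{eq:close} gives $\norm p\ge\norm\phi-\gamma\ge a-\gamma$.

\emph{An accepted hypothesis is good.} Suppose that~\eqref{eq:close} holds and
that $V$ accepts. Then $\norm{\phi_L}\ge a-2\gamma$. Since $a$ and
$\norm{\phi_L}$ lie in $[0,1]$, this gives $\norm{\phi_L}^2\ge a^2-4\gamma$. The
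function $\phi-\phi_L$ is orthogonal to both $\phi_L$ and $p$, so
\begin{equation}\label{eq:pyth}
  \norm{\phi-p}^2=\norm\phi^2-\norm{\phi_L}^2+\norm{\phi_L-p}^2
  \le(b^2-a^2)+4\gamma+\gamma^2
  \le\frac{\eps^2}4+\frac{\eps^2}2+\frac{\eps^2}{64}<\eps^2 .
\end{equation}
For every $c\in\mathcal H$ we have $\langle c-h,p\rangle\le0$ and
$\norm{c-h}\le2$. By~\eqref{eq:err} and Cauchy--Schwarz,
\begin{equation}\label{eq:plugin}
  \err(h)-\err(c)=\tfrac12\langle c-h,\phi\rangle
  \le\tfrac12\langle c-h,\phi-p\rangle\le\norm{\phi-p}<\eps .
\end{equation}
The second claim gives soundness. The two claims together give completeness, by
a union bound.
\end{proof}

\begin{remark}
The proof uses less than it assumes. Soundness needs only $\norm\phi\le b$.
Completeness needs, in addition, only that the squares of the coefficients of
magnitude at least $\vartheta$ sum to at least $a^2$. The independence of the
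values $f(x)$ is never used.
\end{remark}

\subsection{Hardness Without a Prover}

Let $\D_s$ be the distribution with $\phi=b\chi_s$. It belongs to $\DD$, and its
labels are those of $\chi_s$ flipped with probability $(1-b)/2$. Recovering $s$
from random examples of $\D_s$ is the LPN problem at this noise rate.

\begin{theorem}[Formal statement of Theorem~\ref{thm:main}, (a)]\label{thm:hard}
Consider $1$-agnostic parity learning over $\DD$, proper or improper, with
$\eps\le b/8$.
\begin{itemize}
\item[(i)] A learner making $Q$ SQs of tolerance $\tau$ has worst-case success
probability at most $(1+Q/\tau^2)2^{-n}$.
\item[(ii)] An efficient learner from random examples, with efficiently evaluable
hypotheses, gives an efficient algorithm for LPN with noise rate $(1-b)/2$.
\end{itemize}
\end{theorem}

\begin{proof}
By~\eqref{eq:err}, a hypothesis $h$ that succeeds on $\D_s$ has
$\hat h(s)\ge1-2\eps/b\ge3/4$.

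(i) Write a query as $g(x,y)=g_0(x)+yg_1(x)$, where $|g_1|\le1$. Its expectation
under $\D_s$ is $\E[g_0]+b\hat g_1(s)$. By Parseval, $\E[g_0]$ is a valid answer
for all but $\tau^{-2}$ strings $s$. Let the oracle give this answer whenever it
is valid. For fixed coins, the learner then outputs the same $h$ for all but
$Q/\tau^2$ strings $s$. This $h$ succeeds for at most one $s$, again by
Parseval. Now average over the coins and over a uniform $s$.

(ii) A successful $h$ differs from $\chi_s$ on at most $1/8$ of the inputs. For
uniform $x$ and the $i$th unit vector $e_i$, we therefore have
$h(x)h(x\oplus e_i)=(-1)^{s_i}$ with probability at least $3/4$. Majority votes
over $O(\log n)$ trials per bit recover $s$ with high probability.
\end{proof}

Theorems~\ref{thm:verify} and~\ref{thm:hard} apply together whenever
$2\sqrt{b^2-a^2}\le\eps\le b/8$. For example, take $a=b=1/2$, $\eps=1/16$ and any
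inverse-polynomial $\vartheta\le1/2$. This completes the proof of
Theorem~\ref{thm:main}.

\appendix

\section{Distributional Agnostic Quantum Learning Without a Promise}

Lemmas~\ref{lem:est} and~\ref{lem:list} assume nothing about $\phi$. They also
yield \cite[Theorem~1]{CHI}.

\begin{proposition}\label{prop:learn}
Let $\D$ have uniform input marginal, and let $\eps,\delta\in(0,1)$.
\begin{itemize}
\item[(i)] In the measurement of Section~\ref{sec:prover}, the last bit is $1$
with probability $1/2$. Given this, the string $s$ has probability
$\hat\phi(s)^2+2^{-n}(1-\norm\phi^2)$.
\item[(ii)] Parities are properly $1$-agnostically learnable from
$m=O(\eps^{-2}\ln(2/\delta\eps))$ copies of $\rho_\D$, in time
$\tilde O(nm/\eps^2)$.
\item[(iii)] Fourier-$k$-sparse functions are $2$-agnostically learnable, with a
randomized hypothesis, from $m=O(k\eps^{-2}\ln(2k/\delta\eps))$ copies of
$\rho_\D$, in time $\tilde O(nmk/\eps)$.
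\end{itemize}
\end{proposition}

\begin{proof}
(i) By~\eqref{eq:jensen}, $2q(s)=\hat\phi(s)^2+\operatorname{Var}\hat f(s)$. By
independence, the variance is
$4^{-n}\sum_x(1-\phi(x)^2)=2^{-n}(1-\norm\phi^2)$. Summing gives
$\sum_sq(s)=1/2$.

(ii) Run Lemma~\ref{lem:list} and then Lemma~\ref{lem:est}, with
$\vartheta=\tau=\eps$. Then $|\hat p(s)-\hat\phi(s)|\le\eps$ for all $s$, so a
maximizer of $\hat p$ maximizes $\hat\phi$ to within $2\eps$. Now
apply~\eqref{eq:err}.

(iii) Run the two lemmas with $\vartheta=\sqrt{\eps/k}$ and
$\tau=\eps/(2\sqrt k)$, so that $\norm{p-\phi_L}^2\le\eps$. Let $c$ be a
Fourier-$k$-sparse Boolean function. In
$\norm{\phi-\phi_L}^2=\sum_{s\notin L}\hat\phi(s)^2$, the terms with
$\hat c(s)\ne0$ contribute at most $k\vartheta^2=\eps$, and the others at most
$\norm{\phi-c}^2$. Thus $\norm{\phi-p}^2\le\norm{\phi-c}^2+2\eps$. Adding
$1-\norm\phi^2$ to both sides gives
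\[
  \E_\D[(y-p(x))^2]\le\E_\D[(y-c(x))^2]+2\eps=4\err(c)+2\eps .
\]
Following~\cite{BFJ,CHI}, predict $z\in\{\pm1\}$ with probability
$(z+p(x))^2/(2+2p(x)^2)$. This errs on $(x,y)$ with probability at most
$(y-p(x))^2/2$, so its error is at most $2\err(c)+\eps$.
\end{proof}

\section{Limitations of Mixture-of-Superpositions Examples}

Suppose now that the input is uniform on a set $S$, so that $\ket{\psi_f}$ is
the normalized sum over $x\in S$. With $\ket\pm=(\ket0\pm\ket1)/\sqrt2$, we have
$\ket{\psi_f}=(2|S|)^{-1/2}\sum_{x\in S}\ket x(\ket++f(x)\ket-)$. Splitting the
second moment of this random vector into its mean and covariance gives
\begin{equation}\label{eq:cov}
  \rho_\D=\ket v\bra v+\sum_{x\in S}\frac{1-\phi(x)^2}{2|S|}\ket{x,-}\bra{x,-},
  \qquad
  \ket v=\frac1{\sqrt{2|S|}}\sum_{x\in S}\ket x\bigl(\ket++\phi(x)\ket-\bigr).
\end{equation}

This yields \cite[Theorem~3]{CHI} without its logarithmic loss. The sharp bound
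is not new: it is reported in \cite[Section~10.30.62]{Sen}. We use the standard
hard distributions and two-point argument of~\cite{AdW,CHI}, but replace the
entropy calculation of~\cite{CHI} by a variant of Assouad's method~\cite{Ass}.

\begin{proposition}
Let $0<\eps<1/4$ and $0<\delta\le\delta_0$, where $\delta_0<1/2$ is a constant.
A $1$-agnostic learner for a class of VC dimension $d\ge1$ that works for all
input marginals needs $m=\Omega((d+\ln(1/\delta))/\eps^2)$ copies of $\rho_\D$.
\end{proposition}

\begin{proof}
Let $S=\{x_1,\dots,x_d\}$ be shattered and let $\beta=3\eps$. For
$z\in\{\pm1\}^d$, set $\phi(x_i)=\beta z_i$. By~\eqref{eq:err} on $S$, the output
$h$ succeeds exactly when $W=\frac1d\sum_iz_ih(x_i)\ge1/3$.

The covariance term in~\eqref{eq:cov} does not depend on $z$. So the example
state has a purification $\ket{v_z}\ket0+\ket w$, where $\ket w$ is a fixed
purification of that term using ancilla states orthogonal to $\ket0$. If $z$ and
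$z'$ differ in $r$ places, these purifications have inner product
$1-\frac12\norm{v_z-v_{z'}}^2=1-\beta^2r/d$. By the formula for the trace
distance of pure states, the two laws of $h$ have total variation distance at
most
\[
  t_r=\sqrt{1-(1-\beta^2r/d)^{2m}} .
\]
No $h$ succeeds for both $z$ and $-z$, so $t_d\ge1-2\delta$. This says that
$(1-\beta^2)^{2m}\le4\delta(1-\delta)$, and hence
$m=\Omega(\ln(1/\delta)/\eps^2)$. It also settles the case $d<36$.

Let $d\ge36$ and take $z$ uniform. Let $W_i$ be $W$ with its $i$th term deleted,
and write $u^+=\max(u,0)$. With the other coordinates of $z$ fixed,
$h(x_i)W_i^+$ is a $[-1,1]$-valued function of $h$ alone. Therefore
$\E[z_ih(x_i)W_i^+]\le t_1$. Since $|W^+-W_i^+|\le1/d$ and $W\ge1/3$ with
probability at least $1/2$,
\[
  \frac1{18}\le\E[WW^+]=\frac1d\sum_i\E[z_ih(x_i)W^+]
  \le t_1+\frac1d\le\sqrt{\frac{2m\beta^2}d}+\frac1{36}.
\]
Thus $m=\Omega(d/\eps^2)$.
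\end{proof}

\begin{remark}[The prover's QSQ tolerance]\label{rem:misprint}
Take $a=b=\vartheta=1/8$ and $\phi=\vartheta\chi_s$ on $\{0,1\}^n$. Again only
$\ket v$ in~\eqref{eq:cov} depends on $s$, and in the Hadamard basis
$\ket v=(\ket{0^n,0}+\vartheta\ket{s,1})/\sqrt2$. For a query $M$ written in that
basis, the part of $\operatorname{tr}(M\rho_\D)$ that depends on $s$ is
\[
  \vartheta\operatorname{Re}\bra{0^n,0}M\ket{s,1}
  +\tfrac12\vartheta^2\bra{s,1}M\ket{s,1}.
\]
The second term has magnitude at most $\vartheta/16$. So does the first, for all
but $256$ strings $s$, because each row of $M$ has norm at most $1$. At tolerance
$\vartheta/8$, one answer is therefore valid for all but $256$ strings. The
argument for Theorem~\ref{thm:hard}(i), applied to a QSQ prover and an SQ
verifier together, shows that no efficient pair succeeds for $\eps\le b/8$.
\end{remark}

\end{document}
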